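# A Short Proof for a Gang of Adversarial Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $N$ adversarial bandit problems with $K$ actions, one for each user of a social network in which linked users tend to favour the same action. Herbster, Pasteris, Vitale and Pontil bounded the regret over $T$ trials in terms of a resistance-based dispersion $\Psi$ of the comparator. They obtained regret $\mathcal O(\sqrt{\ln(KN/\Psi)\Psi KT})$ in $\mathcal O(K\ln N)$ time per trial and, with a second algorithm, a weaker bound in $\mathcal O(\ln K\ln N)$ time. We give a short proof of both guarantees through a single algorithm. It has expected regret at most $20\sqrt{\ln(eN/\Psi)\Psi KT}$ and takes $\mathcal O(\ln K\ln N)$ time per trial. Once the users are placed on a line, the regret analysis needs one conserved sum and one scalar inequality, and the implementation maintains products of $3\times3$ matrices.

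## 1 Introduction

In a multi-armed bandit problem a learner repeatedly chooses an action and sees the loss of that action only. A recommender system faces one such problem per user. If friends tend to like the same items, then feedback from one user should also help with the others. Herbster, Pasteris, Vitale and Pontil [1] made this precise for adversarial losses. Their algorithm GABA-I has the better regret, and their algorithm GABA-II has the better running time. Each has its own prior, comparator calculation and data structure.

In this paper we show that one algorithm suffices, and that it is easier to analyse. We put the users on a line, cut the line into blocks, and choose an action by walking down a binary tree. Each step of the walk is decided by a weighted vote among the intervals of users that contain the current user. The total weight in each vote is conserved, which bounds the regret on every interval separately.

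**Contributions.** We prove the regret, time and space guarantees of both GABA algorithms with one algorithm, TreeGABA. The proof uses no Markov prior, relative entropy, dyadic cover or belief propagation. Its only external ingredient is Kirchhoff's formula for random spanning trees. The result is also slightly stronger than that of [1]: $K$ disappears from the logarithm, and the restrictions on $\Psi$ are dropped. A separate appendix, not needed for our result, recovers the statements of [1] for the two original algorithms.

**Outline of Main Results.** The learner knows a connected graph $\mathcal G$ on the users $[N]$, with link weights $\omega_{u,v}\ge0$. An oblivious adversary fixes users $u_1,\dots,u_T$ and loss vectors $\boldsymbol\ell_1,\dots,\boldsymbol\ell_T\in[0,1]^K$. On trial $t$ the learner

1. observes $u_t$,
2. plays an action $a_t\in[K]$,
3. observes $\ell_{t,a_t}$.

The expected regret against a labeling $y:[N]\to[K]$ is

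$$R(y):=\mathbb E\Big[\sum_{t\in[T]}\ell_{t,a_t}\Big]-\sum_{t\in[T]}\ell_{t,y(u_t)}.$$

Separate copies of EXP3 [2] give $R(y)\in\mathcal O(\sqrt{NKT\ln K})$. The bounds below replace $N$, up to logarithms, by the dispersion $\Psi=\Psi(y)\in[1,N]$ defined in (1).

| Algorithm | Order of regret | Time per trial | Range |
|---|---|---|---|
| GABA-I [1] | $\sqrt{\ln(KN/\Psi)\,\Psi KT}$ | $\mathcal O(K\ln N)$ | $\Psi\le(N-1)/4$ |
| GABA-II [1] | $\sqrt{\ln(N/\Psi)\ln(KN/\Psi)\,\Psi KT}$ | $\mathcal O(\ln K\ln N)$ | $\Psi\le N/2$ |
| TreeGABA | $\sqrt{\ln(eN/\Psi)\,\Psi KT}$ | $\mathcal O(\ln K\ln N)$ | all $\Psi$ |

The last row is Corollary 5 together with Proposition 6. All three algorithms are tuned using $\Psi$ and $T$, draw one random spanning tree in advance, and then use $\mathcal O(KN)$ space.

**Related Work.** Bandits on a social network were studied with stochastic payoffs in [3] and with adversarial losses in [1]. The work closest to our method is the CanProp framework of Pasteris, Hicks and Mavroudis [4]. The walk down a tree of actions and the update back up the sampled path are theirs: with equal learning rates at all depths, our update is that of CanProp. They treat contexts that are not known in advance, and combine the update with a Markov prior and belief propagation.

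Specialists and their weight-conserving update come from [5]. Herbster and Robinson [6] used all intervals of a line as specialists under full information, at a cost of $\Theta(N^2)$ time per trial. The embedding of a graph in a line, and the argument for Lemma 1, come from [7, 8]. Learning rates that vary with the level of a tree appear in [9, 10, 11]. Caching products in a balanced tree is standard, and [1] uses a form of it for belief propagation (see [12]). For a single user, the factor $\ln K$ was first removed in [13] by a different method. What we add is the combination of blocked intervals with geometric learning rates, its direct analysis, and the fast evaluation of the interval votes.

**Notation.** We write $[m]:=\{1,\dots,m\}$, and $[\![\cdot]\!]$ for the indicator of a predicate. The parent of a tree vertex $n$ is ${\uparrow}(n)$. We assume $N,K\ge2$. As in [1], running times count operations on real numbers and random draws at unit cost.

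## 2 From a Resistive Network to a Line

### 2.1 The Dispersion Measure

Let $r(u,v)$ be the effective resistance between $u$ and $v$ when the link weights are read as conductances. Following [1], define

$$\Phi(z):=\sum_{u<v}\omega_{u,v}\,r(u,v)[\![z(u)\ne z(v)]\!],\qquad \Psi(y):=1+\min_{z:[N]\to[K]}\Big(\Phi(z)+\sum_{u\in[N]}[\![z(u)\ne y(u)]\!]\Big).\tag{1}$$

Taking $z\equiv y(1)$ shows that $\Psi(y)\le N$.

### 2.2 The Linear Embedding

Draw a spanning tree $\mathcal T$ of $\mathcal G$ with probability proportional to the product of its edge weights. Kirchhoff's formula [14, Chapter 4] states that

$$\mathbb P[\{u,v\}\in\mathcal T]=\omega_{u,v}\,r(u,v).\tag{2}$$

Renumber the users in the order in which a depth-first traversal of $\mathcal T$ first meets them. Let $\Gamma(y)$ be the number of $u\in[N-1]$ with $y(u)\ne y(u+1)$ in this order.

**Lemma 1.** *Every labeling $y$ satisfies $\mathbb E[\Gamma(y)]\le2\Psi(y)-2$.*

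## 3 Predicting with Interval Specialists

TreeGABA takes a parameter $\psi\in[1,N]$, which is a guess for $\Psi(y)$. Set

$$B:=\lceil N/\psi\rceil,\qquad L:=\ln(eN/\psi),\qquad \eta:=2\sqrt{\psi L/T}.$$

Cut the line into *blocks* of $B$ consecutive users, the last possibly shorter. An *interval* is a nonempty set of consecutive users inside one block.

Take a perfect binary tree with root $\rho$ and height $h:=\lceil\log_2K\rceil$. Identify its first $K$ leaves with the actions, and let any other leaves play action $1$. The learning rate at depth $d\in[h]$ is

$$\eta_d:=\eta\,2^{-d/2}.$$

A *specialist* is a pair $(n,I)$ of a non-root vertex and an interval. When the current user lies in $I$, it votes for stepping from ${\uparrow}(n)$ to $n$. The algorithm keeps a number $x(n,u)>0$ for each non-root vertex $n$ and user $u$. These numbers define the weight of a specialist and the total vote for $n$ at $u$:

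$$w(n,I):=\prod_{u\in I}x(n,u),\qquad W(n,u):=\sum_{I\ni u}w(n,I).$$

On trial $t$ each vertex $n$ is charged a surrogate loss $m_t(n)$. A voting specialist gains weight when its vertex is charged less than the parent (see Figure 1).

> **TreeGABA** (Parameter: $\psi\in[1,N]$)
>
> Order the users as in Section 2.2 and set every $x(n,u)\leftarrow1$.
>
> **For** $t=1,\dots,T$ **do**
>
> 1. Set $n_0\leftarrow\rho$. For $d=1,\dots,h$, draw $n_d$ from the two children of $n_{d-1}$ with probability proportional to $W(\cdot,u_t)$. Let $q_d$ be the probability of the child drawn.
> 2. **Predict** the action $a_t$ of the leaf $n_h$ and **receive** $\ell_{t,a_t}$.
> 3. Set $m_t(n_h)\leftarrow\ell_{t,a_t}/(q_1\cdots q_h)$. For $d=h,\dots,1$, set
> $$m_t(n_{d-1})\leftarrow-\frac1{\eta_d}\ln\Big(1-q_d+q_d\,e^{-\eta_dm_t(n_d)}\Big).$$
> Off the sampled path, $m_t$ is defined to be $0$.
> 4. For each $d\in[h]$ and both children $n$ of $n_{d-1}$, set
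> $$x(n,u_t)\leftarrow x(n,u_t)\,e^{\eta_d(m_t(n_{d-1})-m_t(n))}.$$

Figure 1: TreeGABA Algorithm

The first lemma compares the root with any action on any interval.

**Lemma 2.** *For every interval $I$, every action $a$ and every outcome of the random draws,*

$$\sum_{t:\,u_t\in I}\big(m_t(\rho)-m_t(a)\big)\le2L\sum_{d\in[h]}\frac1{\eta_d}.$$

The second relates the surrogate losses to the true ones.

**Lemma 3.** *For every trial $t$ and action $a$,*

$$\mathbb E[m_t(a)]=\ell_{t,a}\qquad\text{and}\qquad\mathbb E[\ell_{t,a_t}]\le\mathbb E[m_t(\rho)]+\frac12\sum_{d\in[h]}2^d\eta_d.$$

With our rates, both sums over $d$ are geometric and dominated by their last term. This is why the height of the tree costs nothing in the regret.

**Theorem 4.** *For every $\psi\in[1,N]$ and every $y:[N]\to[K]$, TreeGABA satisfies*

$$R(y)\le10\Big(1+\frac{\Psi(y)}\psi\Big)\sqrt{\ln\Big(\frac{eN}\psi\Big)\psi KT}.$$

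**Corollary 5.** *With $\psi=\Psi(y)$, TreeGABA satisfies*

$$R(y)\le20\sqrt{\ln\Big(\frac{eN}{\Psi(y)}\Big)\Psi(y)KT}.$$

Since $K\ge2$, we have $\ln(eN/\Psi)\le\ln(KN/\Psi)/\ln2$, so the corollary implies the regret bound of GABA-I. It also implies that of GABA-II, whose hypothesis $\Psi\le N/2$ gives $\ln(N/\Psi)\ge\ln2$.

## 4 The Fast Algorithm

### 4.1 Computing the Votes

The only costly part of Figure 1 is the evaluation of $W(n,u)$. Fix $n$ and the block of $u$, and let $Z$ be the sum of $w(n,I)$ over all intervals of that block. Setting $x(n,u)$ to zero removes exactly the terms with $u\in I$, so

$$W(n,u)=Z-Z\big|_{x(n,u)=0}.\tag{3}$$

It therefore suffices to maintain $Z$ under changes of one variable. This is easy because $Z$ is an entry of a matrix product with one factor per user.

**Proposition 6.** *TreeGABA can be implemented in $\mathcal O(\ln K\ln N)$ time per trial and $\mathcal O(KN)$ space. Given the order of the users, initialization takes $\mathcal O(KN)$ time.*

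### 4.2 Parameter Tuning

Corollary 5 uses the value of $\Psi(y)$, as do the bounds of [1]. By Theorem 4, a guess within a constant factor gives the same order of regret. With no guess at all, the choice $\psi=1$ gives $R(y)\le20\Psi(y)\sqrt{KT\ln(eN)}$ for all $y$ simultaneously.

## 5 Conclusion

One algorithm attains the regret of GABA-I in the running time of GABA-II. Its analysis is short because the regret is bounded one interval at a time, so the comparator enters only through its number of pieces. We have not determined whether the factor $\ln(eN/\Psi)$ is necessary, or whether the same bound is possible without a guess for $\Psi$.

# Technical Appendices

## A Synopsis

Appendix B proves the results of the body in order. The embedding is the same as in [1], and Lemma 3 applies the usual EXP3 estimate once per level. The remaining steps of [1] are replaced as follows.

| Task | In [1] | Here |
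|---|---|---|
| Bounding the final weights | A relative entropy inequality | One term is at most a conserved sum |
| Cost of the comparator | Entropy estimates for a Markov prior (I); a dyadic cover and Jensen's inequality (II) | Counting pieces of the line |
| Time logarithmic in $N$ | Left and right messages, with inductions identifying each (I) | A matrix product and (3) |
| Time logarithmic in $K$ | Factored weights, two-stage sampling and an equivalence proof (II) | Figure 1 follows one path |

Appendix C treats the original algorithms. Nothing else depends on it.

## B TreeGABA Proofs

### B.1 Proof of Lemma 1

Let $z$ attain the minimum in (1), and call an edge *cut* if $z$ differs at its ends. By (2), the expected number of cut edges in $\mathcal T$ is $\Phi(z)$. If $z(u)\ne z(u+1)$, then the traversal crosses a cut edge between its first visits to $u$ and $u+1$. It crosses each edge at most twice, so $\mathbb E[\Gamma(z)]\le2\Phi(z)$.

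Changing one label increases $\Gamma$ by at most $2$. Hence

$$\mathbb E[\Gamma(y)]\le2\Phi(z)+2\sum_{u}[\![z(u)\ne y(u)]\!]=2\Psi(y)-2.\qquad\blacksquare$$

### B.2 Proof of Lemma 2

Fix a block and two siblings $n,n'$ at depth $d$. We claim that the sum

$$\sum_I\big(w(n,I)+w(n',I)\big),$$

taken over the intervals of the block, never changes. Trial $t$ can affect it only if $u_t$ is in the block and the siblings' parent is $n_{d-1}$. In that case the affected terms are those with $u_t\in I$. They total $W(n,u_t)+W(n',u_t)$, of which a fraction $q_d$ belongs to $n_d$. The other sibling has $m_t=0$, so Step 4 multiplies this total by

$$e^{\eta_dm_t(n_{d-1})}\Big(q_d\,e^{-\eta_dm_t(n_d)}+1-q_d\Big).$$

This factor is $1$ by Step 3, which proves the claim.

Initially the sum is at most $B(B+1)\le6(N/\psi)^2\le e^{2L}$. Its terms are positive, so every final weight satisfies $\ln w(n,I)\le2L$.

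The weight $w(n,I)$ starts at $1$ and changes only on trials with $u_t\in I$. On each such trial it is multiplied by $e^{\eta_d(m_t(\uparrow(n))-m_t(n))}$. This also holds when ${\uparrow}(n)$ is off the path, since both surrogate losses are then zero. Therefore

$$\sum_{t:\,u_t\in I}\big(m_t({\uparrow}(n))-m_t(n)\big)\le\frac{2L}{\eta_d}.$$

Add these inequalities over the non-root vertices $n$ of the path from $\rho$ to $a$. The left sides telescope to give the lemma. $\blacksquare$

### B.3 Proof of Lemma 3

Condition on $\mathcal T$ and on the earlier trials. Each vertex $n$ then has a fixed probability $p(n)>0$ of lying on the sampled path, and $p(n_d)=q_1\cdots q_d$. The value $m_t(a)$ is $\ell_{t,a}/p(a)$ with probability $p(a)$ and is zero otherwise. This gives the first claim.

For $q\in[0,1]$ and $s\ge0$ we have

$$q\Big(s-\frac{s^2}2\Big)\le q(1-e^{-s})\le-\ln(1-q+qe^{-s})\le qs.\tag{4}$$

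The three steps use $e^{-s}\le1-s+s^2/2$, then $\ln(1+v)\le v$, then convexity of the exponential. The second expression is nonnegative, so Step 3 produces only nonnegative surrogate losses.

Put $\lambda_d:=p(n_d)\,m_t(n_d)$, so that $\lambda_h=\ell_{t,a_t}$ and $\lambda_0=m_t(\rho)$. Apply (4) with $q=q_d$ and $s=\eta_dm_t(n_d)$, and multiply by $p(n_{d-1})/\eta_d$. This gives

$$\lambda_d-\frac{\eta_d\lambda_d^2}{2p(n_d)}\le\lambda_{d-1}\le\lambda_d.$$

The right inequality shows that $0\le\lambda_d\le\lambda_h\le1$ for all $d$. Summing the left inequality over $d$ then yields

$$\ell_{t,a_t}-m_t(\rho)\le\frac12\sum_{d\in[h]}\frac{\eta_d}{p(n_d)}.$$

Finally, $\mathbb E[1/p(n_d)]=2^d$, because each of the $2^d$ vertices at depth $d$ contributes $p(n)\cdot1/p(n)$. $\blacksquare$

### B.4 Proof of Theorem 4

Since $2^h<2K$, we have

$$S:=\sum_{d\in[h]}2^{d/2}\le\frac{\sqrt{2K}}{1-2^{-1/2}}\le5\sqrt K.$$

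The sums over $d$ in Lemmas 2 and 3 equal $S/\eta$ and $S\eta$ respectively.

There are at most $\psi+1$ blocks. Cutting them wherever $y$ changes partitions the users into at most $\psi+1+\Gamma(y)$ intervals, on each of which $y$ is constant. Apply Lemma 2 to each interval with its action, and add:

$$\sum_{t\in[T]}\big(m_t(\rho)-m_t(y(u_t))\big)\le\big(\psi+1+\Gamma(y)\big)\frac{2LS}\eta.$$

Take expectations, use Lemmas 1 and 3, and substitute $\eta=2\sqrt{\psi L/T}$:

$$R(y)\le\big(\psi+2\Psi(y)\big)\frac{2LS}\eta+\frac{S\eta T}2=2S\Big(1+\frac{\Psi(y)}\psi\Big)\sqrt{\psi LT}.$$

The bound $S\le5\sqrt K$ completes the proof. $\blacksquare$

### B.5 Proof of Proposition 6

Fix a non-root vertex $n$ and a block, and let $x_1,\dots,x_b$ be the values $x(n,\cdot)$ along the block. The total weight $s_k$ of the intervals ending at position $k$ satisfies $s_k=x_k(1+s_{k-1})$, with $s_0=0$. Define

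$$M(x):=\begin{pmatrix}1&x&x\\0&x&x\\0&0&1\end{pmatrix}.$$

For any $c$ we have $(1,s_{k-1},c)\,M(x_k)=(1,s_k,c+s_k)$. Starting from $(1,0,0)$, we see that $Z=s_1+\dots+s_b$ is the top right entry of $M(x_1)\cdots M(x_b)$.

Store these matrices at the leaves of a balanced binary tree, and store at each internal node the ordered product of its two children. Then $Z$ is read at the root, and changing one $x_k$ takes $\mathcal O(\ln N)$ time. By (3), we obtain $W(n,u)$ by setting one variable to zero and then restoring it.

A trial evaluates $2h$ votes, changes $2h$ variables and does $\mathcal O(h)$ other work. It therefore takes $\mathcal O(\ln K\ln N)$ time. There are fewer than $4K$ vertices $n$, each with fewer than $2N$ stored matrices over all blocks. This bounds both the space and the initialization time. $\blacksquare$

## C The Original Algorithms

Here we recover the statements of [1] for its own algorithms. The regret calculations condense those of [1], while identity (3) replaces its belief propagation. We write $\Psi=\Psi(y)$ and $\Gamma=\Gamma(y)$.

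**SpecialistExp.** A general specialist $s$ either names an action $s(u)$ at user $u$ or abstains there. Starting from a prior $w_1$, the algorithm plays each action with probability proportional to the weight voting for it. It then multiplies the weight of each non-abstaining $s$ by $e^{\eta(m_t(\rho)-m_t(s(u_t)))}$. Here $\eta>0$ is arbitrary, and $m_t$ is given by Step 3 on the tree of height one with $K$ leaves and rate $\eta$.

Let $\mathcal S$ be a set of specialists of positive prior weight such that, at each user $u$, exactly one member votes, and it votes for $y(u)$. As in B.2, the total weight is conserved, so it stays equal to $1$. The AM–GM inequality then gives $\prod_{s\in\mathcal S}w_{T+1}(s)\le|\mathcal S|^{-|\mathcal S|}$. Hence

$$\eta\sum_t\big(m_t(\rho)-m_t(y(u_t))\big)=\sum_{s\in\mathcal S}\ln\frac{w_{T+1}(s)}{w_1(s)}\le C:=\sum_{s\in\mathcal S}\ln\frac1{|\mathcal S|\,w_1(s)}.$$

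The argument of B.3, with one level of at most $K$ reachable leaves, now gives

$$R(y)\le\frac{\mathbb E[C]}\eta+\frac{\eta KT}2.\tag{5}$$

For fixed $\mathcal S$ this is [1, Theorem 3].

**GABA-I.** Assume $\Psi\le(N-1)/4$. The specialist $(a,U)$ votes for $a$ on $U\subseteq[N]$ and has prior weight $\sigma(U)/K$. Under $\sigma$, the indicator of $U$ is a Markov chain along the line. It starts at $1$ with probability $1/K$ and flips with probability $\phi=4\Psi/(K(N-1))\le1/2$ [1, Definition 10].

Take for $\mathcal S$ the $K$ pairs $(a,y^{-1}(a))$. Exactly one of their indicators starts at $1$, and together they flip $2\Gamma$ times. Using $(1-1/K)^{K-1}\ge1/e$ and $-\ln(1-\phi)\le2\phi$, we get

$$C\le\ln(eK)+2\Gamma\ln(1/\phi)+8\Psi.$$

Lemma 1 gives $\mathbb E[C]\in\mathcal O(\Psi\ln(KN/\Psi))$.

For the running time, let $x(a,u)$ be the product of the multipliers applied so far to action $a$ at user $u$. The total weight of the pairs $(a,\cdot)$ is

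$$\frac1K\,\boldsymbol\iota^{\top}\Big(\prod_{u=1}^N\operatorname{diag}(1,x(a,u))\,P\Big)\mathbf 1,$$

where $\boldsymbol\iota$ and $P$ are the initial law and transition matrix of the chain. Identity (3) and the balanced tree of B.5 therefore give $\mathcal O(\ln N)$ time per action per trial.

**GABA-II.** Assume $\Psi\le N/2$ and, as in [1], that $N$ is a power of two. The prior is uniform on the $K(2N-1)$ pairs of an action and a dyadic subinterval of $[N]$.

Take for $\mathcal S$ the maximal dyadic intervals on which $y$ is constant, with their actions. The parent of each non-root member contains a change of label, so at most $\min(2^d,2\Gamma)$ members have depth $d\ge1$. By Lemma 1,

$$\mathbb E|\mathcal S|\le1+\sum_{d=1}^{\log_2N}\min(2^d,4\Psi)\in\mathcal O(\Psi\ln(N/\Psi)).$$

Also $C\le|\mathcal S|\ln(2KN/\Psi)+\Psi$, because $|\mathcal S|\ln(\Psi/|\mathcal S|)\le\Psi$. Thus $\mathbb E[C]\in\mathcal O(\Psi\ln(N/\Psi)\ln(KN/\Psi))$.

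For the running time, store the $K$ weights of each dyadic interval as a common factor times the leaves of a binary tree of partial sums. To predict, draw one of the $1+\log_2N$ dyadic intervals containing $u_t$ in proportion to its total weight, and descend its tree in proportion to the partial sums. The probability of $a_t$ is a ratio of two sums over these intervals. In each of them the update changes the common factor and one leaf. A trial therefore takes $\mathcal O(\ln K\ln N)$ time.

For both algorithms, the learning rate prescribed in [1] has the order that balances (5) with the above bound on $\mathbb E[C]$. This gives [1, Corollaries 4 and 5]. $\blacksquare$
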